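\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{conjecture}{Conjecture}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}

\title{\bf Growth rates of optimal polynomial majorants and the finite Gibbs conjecture for volume approximation of semialgebraic sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The volume of a semialgebraic set $K\subset\R^n$ can be bounded by minimizing the integral of a polynomial of degree $d$ that majorizes the indicator function of $K$ on a simple bounding set. Korda and Henrion conjectured that the minimizers can be chosen bounded independently of $d$. We disprove this in every dimension $n\ge2$, and we find the growth rate when the bounding set is a ball. For sets with regular boundary, the worst-case pointwise error away from the discontinuity is of exact order $d^{n-2}$, and of exact order $d^{n-3}$ in the interior of the ball. For arbitrary $K$ the same bounds hold on average over $d$. The conjecture is true on an interval, and for regular sets inside a disk.
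\end{abstract}

\section{Introduction}

Henrion, Lasserre and Savorgnan \cite{hls} showed how to approximate the volume of a semialgebraic set by semidefinite programming. Their method computes polynomials that converge in $L_1$ to the indicator function of the set. This paper is about the pointwise behavior of such polynomials.

We start with the setting. Let
\[
K\subset X\subset B_n:=\{x\in\R^n:|x|\le1\}
\]
be compact basic semialgebraic sets with nonempty interior, and let $I_K$ be the indicator function of $K$. Write $Q_d(K)$ and $Q_d(X)$ for the quadratic modules generated by their defining polynomials, truncated at degree $d$. The moment-sum-of-squares hierarchy of \cite{hls} is
\begin{equation}\label{sos}
v_d^\star:=\inf\Big\{\int_Xp\;:\;p\in Q_d(X),\ p-1\in Q_d(K)\Big\},
\end{equation}
and $v_d^\star$ decreases to $\mathrm{vol}\,K$. It is a strengthening of the one-sided approximation problem
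\begin{equation}\label{maj}
e(d):=\min\Big\{\int_X(p-I_K)\;:\;p\in\R[x]_d,\ p\ge I_K\text{ on }X\Big\}.
\end{equation}
We call a minimizer in (\ref{maj}) an \emph{optimal majorant}. Throughout, $p_d$ is an arbitrary optimal majorant and $u_d:=p_d-I_K\ge0$ is its error.

Korda and Henrion \cite{kh} obtained the first convergence rate for (\ref{sos}), namely $O(1/\log\log d)$. They assumed the following property and conjectured that it always holds.

\begin{conjecture}[Finite Gibbs phenomenon \cite{kh}]\label{conj}
The optimal majorants can be chosen so that $\sup_d\max_Xp_d<\infty$.
\end{conjecture}

The rate has since been improved to a polynomial one \cite{stl}, see also \cite{hl} for quasi-homogeneous sets, and modified hierarchies with continuous optimal solutions have been designed \cite{tlh}. To our knowledge the conjecture has remained open. Bounded majorants with $L_1$ error $O(1/d)$ can be built by convolution \cite{cgt}, but they do not tell us what the minimizers look like. This matters because the minimizers are used in their own right: the set $\{p\ge1\}$ serves as an outer approximation of $K$ \cite{dhl}.

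For $X=B_n$ we fix a nonzero polynomial $g$, with $|g|\le1$ on $X$, such that $I_K$ is locally constant on $X\setminus Z$, where
\[
Z:=\{x\in X:g(x)=0\}.
\]
For example, $g$ can be a multiple of the product of those defining polynomials of $K$ that change sign on $X$. We discard the trivial case $Z=\emptyset$. The next assumption is in force only where it is mentioned.

\begin{assumption}[Regular boundary]\label{reg}
We have $K=\{x\in B_n:g(x)\ge0\}$, the gradient $\nabla g$ does not vanish on $Z$, and it is not parallel to $x$ at any $x\in Z\cap\partial B_n$.
\end{assumption}

Our aim is to decide Conjecture \ref{conj} and to find the estimate that replaces it. In Section~2 we prove that, on the ball and under Assumption \ref{reg}, $u_d=O(d^{n-2})$ away from $Z$ and $u_d=O(d^{n-3})$ away from $Z\cup\partial B_n$. Without the assumption these bounds hold on average over $d$. We also prove the conjecture on an interval, and for regular sets inside the disk. In Section~3 we show that both exponents are attained. The conjecture fails on the ball for $n\ge3$ and on the simplex for $n\ge2$, and the solutions of the semidefinite programs (\ref{sos}) blow up in the same examples.

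The blow-up takes place far from the discontinuity, at points where the oscillations created by the jump come to a focus. It is thus a one-sided analogue of Pinsky's phenomenon for Fourier inversion \cite{pinsky}.

\section{Growth rate}

In this section $X=B_n$. The letters $C,c$ denote positive constants independent of $d$ and of the choice of $p_d$. Since the optimal majorants of a fixed degree form a bounded set, we may assume that $d$ is large.

We begin with some facts about the unit sphere $S^N\subset\R^{N+1}$. Let $\PP_d$ be the space of polynomials of degree at most $d$ restricted to $S^N$, and let $\theta$ be the geodesic distance. Integrals and norms $\|\cdot\|_q$ refer to the surface measure. Fix any $A>0$. A suitable power of a Fej\'er kernel is a zonal kernel $\Phi_d\ge0$ of degree at most $d$ and integral one, with
\begin{equation}\label{kernel}
\Phi_d\le Cd^N(1+d\theta)^{-A},\qquad \Phi_d\ge cd^N\ \text{ for }\theta\le1/d.
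\end{equation}
The localized reproducing kernels of \cite[Section 2.6]{dx} give
\begin{equation}\label{local}
|G(z)|\le Cd^N\int|G(y)|\,(1+d\,\theta(z,y))^{-A}\,dy,\qquad G\in\PP_d,
\end{equation}
and in particular Nikolskii's inequality $\|G\|_\infty\le Cd^N\|G\|_1$.

We use two Bernstein inequalities. For fixed $\gamma\ge0$, a trigonometric polynomial $T$ of degree at most $d$ satisfies \cite{mt}
\begin{equation}\label{bern}
\int_0^{2\pi}|T'(r)|\,|\sin r|^\gamma dr\le Cd\int_0^{2\pi}|T(r)|\,|\sin r|^\gamma dr.
\end{equation}
Next, let $\Lambda$ multiply the spherical harmonics of degree $l$ on $S^{N-1}$ by $l$. For polynomials $f$ of degree at most $d$ on $S^{N-1}$,
\begin{equation}\label{lambda}
\|\Lambda f\|_1\le Cd\,\|f\|_1.
\end{equation}
Indeed, $-\Lambda$ generates the Poisson semigroup, which is contractive, so $\|\Lambda f\|_1^2\le4\|f\|_1\|\Lambda^2f\|_1$ by \cite{kr}. Moreover $\Lambda^2+(N-2)\Lambda=-\Delta$, and $\|\Delta f\|_1\le Cd^2\|f\|_1$ because $\Delta$ is a sum of squares of infinitesimal rotations.

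Finally, we regard a function of $x\in B_n$ as a function of $z=(x,\zeta)\in S^N$, where $N=n+1$ or $N=n$. Then $\R[x]_d$ is the subspace of $\PP_d$ invariant under orthogonal transformations of $\zeta$, and
\begin{equation}\label{lift}
\int_{S^{n+1}}f=2\pi\int_{B_n}f,\qquad\int_{S^n}f\,|\zeta|=2\int_{B_n}f.
\end{equation}

The first lemma is standard. Part (b) is the construction of \cite{cgt}.

\begin{lemma}\label{basic}
(a) There is a positive measure $\sigma$ on $X$ such that $\int q\,d\sigma=\int_Xq$ for all $q\in\R[x]_d$, and $u_d=0$ on the support of $\sigma$.

(b) For every $A\ge2$ there are $q_d^\pm\in\R[x]_d$ such that, on $X$,
\[
q_d^-\le I_K\le q_d^+,\qquad |g|^j(q_d^+-q_d^-)\le Cd^{-j}\quad(0\le j\le A),
\]
and $\int_X(q_d^+-q_d^-)\le C/d$. In particular $e(d)\le C/d$.
\end{lemma}
\begin{proof}
(a) The set $T=\{x\in X:u_d(x)=0\}$ is compact, so the evaluations at its points generate a closed convex cone in the dual of $\R[x]_d$. If $\int_X$ were not in this cone, some $q\in\R[x]_d$ would satisfy $q>0$ on $T$ and $\int_Xq<0$. Then $p_d+\varepsilon q$ would be a better majorant for small $\varepsilon>0$.

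(b) Let $\delta(x)=\mathrm{dist}(x,Z)$ and $h=(1+d\delta)^{-A}$. On $S^{n+1}$ the function $\delta$ is $1$-Lipschitz, and $I_K$ is constant on the open cap of radius $\delta(z)$ around $z$. Using (\ref{kernel}) with exponent $A+n+2$, we get $|\Phi_d*I_K-I_K|\le Ch$ and $ch\le\Phi_d*h\le Ch$. Hence $q_d^\pm=\Phi_d*(I_K\pm C'h)$ enclose $I_K$ for a large constant $C'$, and $q_d^+-q_d^-\le Ch$. It remains to use $|g|\le C\delta$ and the tube estimate $\mathrm{vol}\{\delta\le t\}\le Ct$ of \cite{wongkew}.
\end{proof}

So the error vanishes at the nodes of a positive cubature formula. We shall see that this limits how much it can concentrate. For that we need to lower the degree of a polynomial at a cost that vanishes to second order at a given point $y\in S^N$. Choose coordinates in which $y=(0,1)$, and write
\[
z=(z',t)=(\omega\sin r,\cos r),\qquad\omega\in S^{N-1}.
\]

\begin{lemma}\label{lower}
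Let $N\ge2$ and $d\ge3$. For every $G\in\PP_{d+k}$ there is $\tilde G\in\PP_d$ with
\[
\|G-\tilde G\|_1\le C\,\|G\sin^2r\|_1,
\]
where $C$ depends only on $N$ and $k$.
\end{lemma}
\begin{proof}
The weight $\sin^2r$ is even in $z$, so the even and odd parts of $G$ can be treated separately. Thus let $G$ be a homogeneous form of degree $m$, with $d<m\le d+k$. Consider the form of degree $m-2$
\[
RG=\frac{3\,\partial_t^2G}{m(m-1)}-\frac{2t\,\partial_t^3G}{m(m-1)(m-2)}.
\]
Fix $\omega$, let $r$ run over the full circle, and put $v=\partial_rz$. Let $G_i(r)$ be the symmetric multilinear form of $G$ evaluated at $i$ copies of $v$ and $m-i$ copies of $z$. These are trigonometric polynomials of degree at most $m$, with $G_0=G$ and $G_i'=(m-i)G_{i+1}-iG_{i-1}$. By (\ref{bern}), the $L_1$ norms of $G_1,G_2,G_3$ with weight $|\sin r|^{N+1}$ are at most $C$ times that of $G_0$.

Since $y=z\cos r-v\sin r$, we have
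\[
\frac{(m-j)!}{m!}\,\partial_t^jG=\sum_{i=0}^j\binom ji(\cos r)^{j-i}(-\sin r)^iG_i.
\]
Substituting this for $j=2,3$ gives
\[
RG-G=\sin^2r\,\big[(G_0-3G_2)\cos2r+(G_3-3G_1)\sin2r\big].
\]
The surface element is $|\sin r|^{N-1}dr\,d\omega$, so $\|RG-G\|_1\le C\|G\sin^2r\|_1$. This also gives $\|(RG)\sin^2r\|_1\le C\|G\sin^2r\|_1$, and we can iterate, at most $k$ times, until the degree is at most $d$.
\end{proof}

The next result is the key estimate. It says that a nonnegative polynomial which vanishes at the nodes of a cubature formula of almost the same degree satisfies Nikolskii's inequality with one power of $d$ less.

\begin{theorem}\label{key}
Let $N\ge2$, and let $w=1$ or $w=|z_{N+1}|$. Let $\sigma$ be a positive measure on $S^N$ with $\int G\,d\sigma=\int Gw$ for all $G\in\PP_d$. If $U\in\PP_{d+k}$ is nonnegative and $w(y)\ge\eta>0$, then
\[
U(y)\le C\Big(d^{N-1}\|U\|_1+d^N\|U\|_\infty^{1/2}\int U^{1/2}\,d\sigma\Big),
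\]
where $C$ depends only on $N$, $k$ and $\eta$.
\end{theorem}

Suppose that $w=1$ and that $U$ is the square of a polynomial vanishing at the nodes. That polynomial then has at most $k$ nonzero harmonic components, and the inequality is the classical bound for spherical harmonics. For general $U$ we use an integral identity with a sign, in the spirit of Morawetz's estimate for wave equations \cite{morawetz}. A different improvement of Nikolskii's inequality, for lacunary polynomials, is given in \cite{dgt}.

\medskip
\begin{proof}
Put $D=d+k$ and $M=\|U\|_\infty>0$, and use the coordinates centered at $y$. Expand $U$ in terms $t^i|z'|^{2j}Y(z')$ with $Y$ homogeneous and harmonic, and replace $|z'|^2$ by $1-t^2$. The result is a polynomial $P(z',t)$ of degree at most $D$ that equals $U$ on $S^N$ and is harmonic in $z'$. By the maximum principle on each slice, $0\le P\le M$ on $B_{N+1}$. Define
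\[
F:=-t\,\partial_tP\in\PP_D.
\]

\emph{Step 1: a lower bound for $F$.} For $z\in S^N$, the polynomial $\varphi(h)=P(z',(1-h)t)$ takes values in $[0,M]$ for $h\in[0,2]$. Markov's inequality gives $|\varphi''|\le D^4M$ there, so
\[
0\le U(z)+hF(z)+\tfrac12h^2D^4M.
\]
Take $h=D^{-2}(U(z)/M)^{1/2}$, or let $h\to0$ if $U(z)=0$. This gives
\begin{equation}\label{step1}
F\ge-\tfrac32D^2(MU)^{1/2}.
\end{equation}

\emph{Step 2: the cubature error.} Let $\Lambda$ act on the variable $\omega$. On the sphere $z'\cdot\nabla_{z'}P=\Lambda U$, and the chain rule gives
\begin{equation}\label{Fformula}
F\sin^2r=\cos r\,(\sin r\;\partial_rU-\cos r\;\Lambda U).
\end{equation}
By (\ref{bern}) and (\ref{lambda}),
\begin{equation}\label{Fnorm}
\|F\sin^2r\|_1\le CD\|U\|_1.
\end{equation}
Integrating $\Phi_d$ against $\sigma$ shows that every cap of radius $1/d$ has $\sigma$-measure at most $Cd^{-N}$. Together with (\ref{local}) this gives $\int|G|\,d\sigma\le C\|G\|_1$ for $G\in\PP_D$. Let $\tilde F\in\PP_d$ be given by Lemma \ref{lower}. It is integrated exactly, so
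\begin{equation}\label{step2}
\Big|\int F\,d\sigma-\int Fw\Big|\le C\|F-\tilde F\|_1\le CD\|U\|_1.
\end{equation}

\emph{Step 3: the integral of $F$.} The mean of $U$ over $\omega$ is $f(t)=P(0,t)$. Hence
\[
\int F=-|S^{N-1}|\int_{-1}^1tf'(t)(1-t^2)^{N/2-1}dt.
\]
Integration by parts gives
\[
\int F=\begin{cases}\|U\|_1-2\pi\,(U(y)+U(-y)),&N=2,\\[2pt] \|U\|_1-(N-2)\int U\cot^2r,&N\ge3.\end{cases}
\]
For $N\ge3$, apply (\ref{local}) with $A=2$ to $t^2U$ to get $U(y)\le CD^{N-2}\int U\cot^2r$. In both cases
\begin{equation}\label{step3}
\int F\le\|U\|_1-cD^{2-N}U(y).
\end{equation}

\emph{Step 4: the weight.} We claim that
\begin{equation}\label{step4}
\Big|\int Fw-w(y)\int F\Big|\le CD\|U\|_1.
\end{equation}
This is trivial for $w=1$. Otherwise $w=|w(y)t+b\cdot z'|$ in the present coordinates, with $|b|\le1$. Where $\sin r\le\eta/2$ we have $w=w(y)|t|+\mathrm{sgn}(t)\,b\cdot z'$. Therefore
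\[
|w-w(y)-t\,b\cdot z'|\le C\sin^2r
\]
on the whole sphere. By (\ref{Fnorm}) it suffices to bound $\int F\,t\,b\cdot z'$. Since $\Lambda$ is self-adjoint and fixes $b\cdot\omega$, formula (\ref{Fformula}) gives
\[
\int F\,t\,b\cdot z'=\int(b\cdot\omega)\cos^2r\,(\partial_rU-U\cot r).
\]
Now $\|\partial_rU\|_1\le CD\|U\|_1$ by (\ref{bern}). Splitting at $\sin r=1/D$ and using Nikolskii's inequality, we get $\int U/\sin r\le D\|U\|_1+CMD^{1-N}\le CD\|U\|_1$. This proves (\ref{step4}).

Combining (\ref{step3}), (\ref{step4}), (\ref{step2}) and (\ref{step1}), we obtain
\[
c\eta D^{2-N}U(y)\le CD\|U\|_1-\int F\,d\sigma\le CD\|U\|_1+\tfrac32D^2M^{1/2}\int U^{1/2}d\sigma,
\]
which is the assertion.
\end{proof}

To apply Theorem \ref{key} we need the $L_1$ size of the error away from $Z$. The total error is $O(1/d)$, and we show that this part of it is smaller by a factor $d$. Define
\[
\lambda_d:=1+d^2\sup\int_Xg^2u_d,
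\]
where the supremum is over all optimal majorants of degree $d$.

\begin{lemma}\label{mean}
For every $K$ and all $D\ge1$ we have $\frac1D\sum_{d=1}^D\lambda_d\le C$.
\end{lemma}
\begin{proof}
Let $k=2\deg g$. The polynomial $(1-g^2)p_d+g^2q_d^+$ majorizes $I_K$ and has degree at most $d+k$. By Lemma \ref{basic}(b),
\[
\int_Xg^2u_d\le e(d)-e(d+k)+Cd^{-2}.
\]
The sum of the right-hand side over $d\ge D$ is at most $k\,e(D)+C/D\le C/D$. Hence $\sum_{D\le d<2D}\lambda_d\le CD$, and we sum over dyadic blocks.
\end{proof}

For a regular boundary no averaging is needed, and we also get information on $Z$ itself.

\begin{lemma}\label{regular}
Let $n\ge2$ and let Assumption \ref{reg} hold. Then $\lambda_d\le C$ for all $d$, and
\begin{equation}\label{crude}
p_d(x)\le\frac{Cd^{n-1}}{1+d\sqrt{1-|x|^2}},\qquad x\in B_n.
\end{equation}
\end{lemma}
\begin{proof}
We work on $S=S^{n+1}$. By Assumption \ref{reg}, the spherical gradient of $g$ does not vanish on $\Gamma=\{z\in S:g=0\}$, which is therefore a smooth compact hypersurface. For $\xi\in\Gamma$, let $\nu(\xi)$ be the unit normal pointing into $K$ and put
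\[
\gamma_\xi(s)=\xi\cos s+\nu(\xi)\sin s,\qquad J_\xi(s)=\prod_{i=1}^n(\cos s-\kappa_i(\xi)\sin s),
\]
where the $\kappa_i$ are the principal curvatures. The map $(\xi,s)\mapsto\gamma_\xi(s)$ from $\Gamma\times S^1$ to $S$ has Jacobian $|J_\xi(s)|$. It is semialgebraic, so almost every point has at most $m_0$ preimages, for some constant $m_0$. Fix $\varepsilon>0$ such that, for $|s|\le\varepsilon$, the map is a diffeomorphism onto its image, $J_\xi\ge1/2$ and $g^2\le1/2$. On this tube $s$ is the signed distance to $\Gamma$. We shall bound $\int_Su_d$ from above and from below with precision $O(d^{-2})$.

\emph{Step 1: upper bound.} Let $\psi$ be the $2\pi$-periodic function equal to $\frac12-\frac s{2\pi}$ on $[0,2\pi)$. Put $\phi(t)=\pi t(1-|t|)\cot\pi t+|t|$, and let $\mathcal F_d(s)=\sum_{|j|\le d}(1-\frac{|j|}{d+1})e^{ijs}$. Vaaler's theorem \cite{vaaler} states that
\[
V_d(s)=\sum_{1\le|j|\le d}\phi\Big(\frac j{d+1}\Big)\frac{e^{ijs}}{2\pi ij}+\frac{\mathcal F_d(s)}{2d+2}=:\sum_{|j|\le d}b_je^{ijs}
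\]
satisfies $0\le\beta_d\le\mathcal F_d/(d+1)$, where $\beta_d:=V_d-\psi$. Since $\phi(t)=1+O(t^2)$, it follows that
\[
\int_{-\pi}^\pi\beta_d=\frac\pi{d+1},\qquad\Big|\int_{-\pi}^\pi\beta_d\sin s\Big|+\int_{-\pi}^\pi\beta_d\,s^2\le Cd^{-2}.
\]
Since $|\phi(t)|\le C(1-|t|)$, we also have
\begin{equation}\label{coef}
|b_j|\le C\,\frac{d+1-|j|}{d\,(1+|j|)}.
\end{equation}

Let $\chi\ge0$ be smooth, supported in $(-\varepsilon,\varepsilon)$ and equal to one near $0$. Put $f=I_K+\chi(s)\beta_d(s)\ge I_K$. As $\chi J_\xi=1+J_\xi'(0)\sin s+O(s^2)$, we get
\begin{equation}\label{model}
\int_S(f-I_K)=\frac{\pi|\Gamma|}d+O(d^{-2}).
\end{equation}
Moreover $f=f_0+\chi V_d$, where $f_0=I_K-\chi\psi$ is smooth and independent of $d$.

Let $\Pi$ be the orthogonal projection onto $\PP_d$ and let $\varrho=f-\Pi f$. We claim that, for each fixed integer $m\ge0$,
\begin{equation}\label{tail}
\|\Delta^m\varrho\|_2\le Cd^{2m-2}.
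\end{equation}
The contribution of $f_0$ decays faster than any power of $d$. Let $M=m+3$. Since $|\nabla s|=1$, a smooth function $a$ supported in the tube satisfies
\[
(\Delta+j^2)(ae^{ijs})=\big(\Delta a+ij(2\nabla s\cdot\nabla a+a\Delta s)\big)e^{ijs}.
\]
Thus $\|(\Delta+j^2)^M(\chi e^{ijs})\|_2\le C(1+|j|)^M$. The eigenvalues $\mu$ of $-\Delta$ on $\PP_d^\perp$ satisfy $\mu\ge(d+1)^2$, so $\mu-j^2\ge\mu\,(d+1-|j|)/(d+1)$ for $|j|\le d$. Consequently
\[
\|\Delta^m(1-\Pi)(\chi e^{ijs})\|_2\le Cd^{2m-M}(1+|j|)^M(d+1-|j|)^{-M}.
\]
By (\ref{coef}), the product of this with $|b_j|$ is at most $Cd^{2m-2}(d+1-|j|)^{-2}$. Summing over $j$ proves (\ref{tail}).

Let $\varrho^*(z)$ be the maximum of $|\varrho|$ on the closed cap of radius $1/d$ around $z$. For $4m>n+1$, the interior elliptic estimate at scale $1/d$ reads
\[
\varrho^*(z)^2\le Cd^{n+1}\int_{\theta(z,\cdot)\le2/d}\big(\varrho^2+d^{-4m}|\Delta^m\varrho|^2\big).
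\]
Integrating in $z$ and using (\ref{tail}) gives $\|\varrho^*\|_2\le Cd^{-2}$. By (\ref{kernel}) we have $|\varrho|\le C\,\Phi_d*\varrho^*$. So $\Pi f+C\,\Phi_d*\varrho^*$ majorizes $f$, and its integral exceeds that of $f$ by $O(d^{-2})$. It is invariant under orthogonal transformations of $\zeta$, so it belongs to $\R[x]_d$. Optimality of $p_d$ and (\ref{model}) give
\begin{equation}\label{upper}
\int_Su_d\le\frac{\pi|\Gamma|}d+Cd^{-2}.
\end{equation}

\emph{Step 2: a weight on each normal circle.} Write $g_\xi=g\circ\gamma_\xi$, so that $g_\xi(0)=0$ and $g_\xi'(0)\ge c$. Define
\[
\tilde W_\xi(s)=\Big(\frac{J_\xi(s)\,g_\xi(s)\,(1+b_\xi\sin s)}{2g_\xi'(0)\sin(s/2)}\Big)^2,\qquad W_\xi(s)=\tilde W_\xi(s)\cos^{2L}(s/2),
\]
with $b_\xi$ chosen so that $\tilde W_\xi'(0)=J_\xi'(0)$. The $\tilde W_\xi$ are nonnegative trigonometric polynomials with $\tilde W_\xi(0)=1$, and their degrees and coefficients are bounded uniformly in $\xi$. Therefore
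\[
\tilde W_\xi\le(1+Cs^2)(1-g_\xi^2)J_\xi\quad(|s|\le\varepsilon),\qquad\tilde W_\xi\le Cg_\xi^2|J_\xi|\quad(\varepsilon\le|s|\le\pi).
\]
Since $\cos^{2L}(s/2)\le e^{-Ls^2/4}$ on $[-\pi,\pi]$, we can fix an integer $L$ such that $W_\xi\le(1-g_\xi^2)J_\xi$ on the first range and $W_\xi\le g_\xi^2|J_\xi|/(2m_0)$ on the second. Put
\[
E(\xi)=\int_{-\pi}^\pi W_\xi(s)\,u_d(\gamma_\xi(s))\,ds.
\]
The area formula gives
\begin{equation}\label{area}
\int_\Gamma E\le\int_S(1-g^2)u_d+\frac12\int_Sg^2u_d=\int_Su_d-\frac12\int_Sg^2u_d.
\end{equation}

\emph{Step 3: lower bound.} The function $W_\xi\cdot(p_d\circ\gamma_\xi)$ is a trigonometric polynomial of degree less than some integer $D=d+O(1)$. It is integrated exactly by the equal-weight rule with nodes $s_j=2\pi j/D$, $0\le j<D$.

Let $\Psi=W_\xi\cdot(I_K\circ\gamma_\xi)$. The weight $W_\xi$ vanishes to second order at each zero of $g_\xi$ in $(0,2\pi)$. Hence $\Psi$ has a uniformly Lipschitz derivative on that interval, with $\Psi(0)=\Psi(0+)=1$ and $\Psi(2\pi-)=0$. The error bound for the trapezoidal rule yields
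\begin{equation}\label{circle}
E(\xi)\ge\frac{2\pi}D\sum_{j=0}^{D-1}\Psi(s_j)-\int_0^{2\pi}\Psi\ge\frac\pi d-Cd^{-2}.
\end{equation}
Comparing (\ref{upper}), (\ref{area}) and (\ref{circle}) gives $\int_Sg^2u_d\le Cd^{-2}$, that is, $\lambda_d\le C$. If we use (\ref{circle}) only outside a measurable set $\Gamma'\subset\Gamma$, the same comparison gives
\begin{equation}\label{patch}
\int_{\Gamma'}E\le\frac{\pi|\Gamma'|}d+Cd^{-2}.
\end{equation}

\emph{Step 4: proof of (\ref{crude}).} Let $z=(x,\zeta)\in S$. Let $T$ be the $1/d$-neighborhood of the circle obtained by rotating $\zeta$, so that $|T|\le Cd^{-n}$. Fix $\varepsilon'\in(0,\varepsilon)$ with $W_\xi\ge J_\xi/2$ for $|s|\le\varepsilon'$.

If $T$ is not contained in the tube $|s|\le\varepsilon'$, then $|g|\ge c$ on $T$, and $\int_Tu_d\le Cd^{-2}$ by Step 3. Otherwise the normal projection $\Gamma'$ of $T$ onto $\Gamma$ is covered by $O(d)$ balls of radius $O(1/d)$. Then $|\Gamma'|\le Cd^{1-n}$, and (\ref{patch}) gives
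\[
\int_Tu_d\le2\int_{\Gamma'}E\le C(d^{-n}+d^{-2}).
\]
As $n\ge2$, in both cases $\int_Tp_d\le Cd^{-2}$.

The set $T$ contains at least $c(1+d|\zeta|)$ disjoint rotated copies of the cap of radius $1/d$ around $z$. So the integral of $p_d$ over this cap is at most $Cd^{-2}/(1+d|\zeta|)$. Between two points at distance $\theta$, the quantity $1+d|\zeta|$ changes by a factor of at most $1+d\theta$. Covering $S$ by such caps and using (\ref{local}) with $A=n+3$, we obtain (\ref{crude}).
\end{proof}

We can now combine these estimates into the main upper bound.

\begin{theorem}\label{main}
Let $X=B_n$ with $n\ge2$, and let $Y\subset B_n$ be compact. There is a constant $C$ such that, for all $d\ge1$ and every optimal majorant,
\begin{align}
\max_Y\,(p_d-I_K)&\le C\lambda_d\,d^{n-2}&&\text{if }Y\cap Z=\emptyset,\label{m1}\\
\max_Y\,(p_d-I_K)&\le C\lambda_d\,d^{n-3}&&\text{if }Y\cap(Z\cup\partial B_n)=\emptyset.\label{m2}
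\end{align}
For every $K$, the averages $\frac1D\sum_{d\le D}\lambda_d$ are bounded. Under Assumption \ref{reg} the sequence $\lambda_d$ itself is bounded, and moreover
\begin{equation}\label{m3}
\max_Yp_d\le Cd^{n-2}\qquad\text{if }Y\cap Z\cap\partial B_n=\emptyset.
\end{equation}
\end{theorem}
\begin{proof}
The statements about $\lambda_d$ are Lemmas \ref{mean} and \ref{regular}. Let $m=2n+4$, take $\sigma$ and $q_d^-$ from Lemma \ref{basic} with $A=2m$, and put
\[
U=g^{2m}(p_d-q_d^-)\ge g^{2m}u_d\ge0.
\]
This polynomial has degree at most $d+2m\deg g$. By Lemma \ref{basic},
\[
\int_XU\le C\lambda_dd^{-2}\le C,\qquad U\le Cd^{-2m}\ \text{ on the support of }\sigma.
\]
Nikolskii's inequality on $S^{n+1}$ gives $\|U\|_\infty\le Cd^{n+1}$.

Lift $\sigma$ to a measure on $S^N$ that is invariant under orthogonal transformations of $\zeta$, normalized as in (\ref{lift}). Averaging over these transformations maps $\PP_d$ into $\R[x]_d$. So the lifted measure satisfies the hypothesis of Theorem \ref{key}, with $w=1$ for $N=n+1$ and $w=|\zeta|$ for $N=n$.

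Apply that theorem to $U$ with $N=n+1$. Its second term is at most $Cd^{3(n+1)/2-m}\le Cd^{-2}$, so $U\le C\lambda_dd^{n-2}$ on $B_n$. This gives (\ref{m1}).

Next apply it to $(1-|x|^2)U$ with $N=n$. By (\ref{lift}), the norm of this polynomial in $L_1(S^n)$ is at most $2\int_XU$, and the second term is again at most $Cd^{-2}$. This gives (\ref{m2}).

Finally, a set $Y$ as in (\ref{m3}) is the union of a compact set disjoint from $Z$ and a compact subset of the open ball. We use (\ref{m1}) on the first and (\ref{crude}) on the second.
\end{proof}

\begin{corollary}\label{true}
Conjecture \ref{conj} holds, for every choice of the optimal majorants, in the following cases:
\begin{itemize}
\item[(a)] $X=B_2$, Assumption \ref{reg} holds, and $Z\cap\partial B_2=\emptyset$;
\item[(b)] $X=[-1,1]$ and $K$ is arbitrary.
\end{itemize}
\end{corollary}
\begin{proof}
Part (a) is (\ref{m3}) with $Y=B_2$.

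For (b), let $K'$ be $K$ with those of the points $\pm1$ that are isolated in $K$ removed. For $K'$ we can choose $g$ with $g(\pm1)\ne0$. Take $q_d^-$ for $K'$ with $A=4$, take $\sigma$ for $K$, and put $U=g^4(p_d-q_d^-)$. Then $\int_X(p_d-q_d^-)\le C/d$. On the support of $\sigma$ we have $U\le Cd^{-4}$, except possibly at $\pm1$, where $U\le C$. These two points lift to the poles of $S^2$, so they have $\sigma$-measure $O(d^{-2})$, by Step 2 of the proof of Theorem \ref{key}.

That theorem with $N=2$ now gives $\|U\|_\infty\le C(1+\|U\|_\infty^{1/2})$. Hence $p_d$ is uniformly bounded near $\pm1$. On the rest of the interval we apply Nikolskii's inequality on $S^1$ to $(1-x^2)(p_d-q_d^-)$.
\end{proof}

\section{Counterexamples}

We now show that the exponents in Theorem \ref{main} are attained. The examples reduce to one variable by averaging, as in the work of Holt and Vaaler on band-limited majorants of balls \cite{hv}. Consider the following sets $X$ and polynomials $\tau:X\to[-1,1]$.
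\[
\begin{array}{lllll}
&X&\tau&\alpha&\beta\\ \hline
\text{(A)}&B_n&x_1&(n-1)/2&(n-1)/2\\
\text{(B)}&B_n&1-2|x|^2&n/2-1&0\\
\text{(C)}&\{x\ge0:\sum_ix_i\le1\}\quad&1-2\sum_ix_i\quad&n-1&0
\end{array}
\]
In each case $\tau$ maps the Lebesgue measure to a multiple of the Jacobi weight $(1-t)^\alpha(1+t)^\beta$, and $\tau^{-1}(1)$ is a single point. Averaging over the level sets of $\tau$ maps $\R[x]_d$ onto $\R[t]_m$ with $m=\lfloor d/\deg\tau\rfloor$, as one checks on monomials.

Let $H$ be the indicator function of $[a,1]$ or of $[-1,a]$, where $|a|<1$, and define $K$ by $I_K=H\circ\tau$. Averaging and composition with $\tau$ both preserve integrals and majorization. So the average $f$ of any optimal majorant $p_d$ is an optimal majorant of $H$ of degree $m$ for the Jacobi weight.

The univariate problem is solved by the Markov--Stieltjes construction \cite{kn,szego}; see also \cite{bqm}. Suppose that a quadrature formula on $[-1,1]$ with positive weights is exact in degree $m$ and has $a$ as a node. Let $\Omega$ be the polynomial with $\Omega(a)=1$ whose zeros are the other nodes, counted twice in $(-1,1)$ and once at $\pm1$. The Hermite interpolant of $H$ at the zeros of $(t-a)\Omega(t)$ majorizes $H$ on $[-1,1]$, by Rolle's theorem. If $\deg\Omega\le m$, its integral equals the quadrature sum of $H$, which is a lower bound for the integral of every majorant of degree $m$. Hence every optimal $f$ touches $H$ at all the nodes, and so satisfies the same interpolation conditions.

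Below, $(y)_j=y(y+1)\cdots(y+j-1)$, and $\asymp$ means that the ratio of the two sides lies between two positive constants.

\begin{theorem}\label{half}
Let $X=B_n$, $K=\{x\in B_n:x_1\ge0\}$ and $\mathbf e=(1,0,\dots,0)$. For all $d\ge1$, every optimal majorant satisfies
\[
\max_{x\in B_n,\ |x_1|\ge1/2}(p_d-I_K)(x)\ge c\,d^{n-2}.
\]
For $d\in\{4j,4j+1\}$ we have the exact formula
\begin{equation}\label{exact}
p_d(\mathbf e)+p_d(-\mathbf e)=1+\left(\frac{(\frac{n+1}2)_j}{(\frac32)_j}\right)^2.
\end{equation}
\end{theorem}
\begin{proof}
This is case (A) with $a=0$. Let $R_j^\alpha(t)={}_2F_1(-j,j+\alpha+\frac32;\frac32;t^2)$, so that $tR_j^\alpha(t)$ is an orthogonal polynomial of degree $2j+1$ for the weight $(1-t^2)^\alpha$. The Chu--Vandermonde identity gives
\[
|R_j^\alpha(1)|=(\alpha+1)_j/(\tfrac32)_j\asymp(j+1)^{\alpha-1/2}.
\]
For $d\in\{4j,4j+1\}$ use the Gauss formula with $2j+1$ nodes, for which $\Omega=(R_j^\alpha)^2$. For $d\in\{4j+2,4j+3\}$ use the Lobatto formula with $2j+3$ nodes, for which $\Omega=(1-t^2)(R_j^{\alpha+1})^2$. Both formulas are symmetric and exact in degree $d$, and $\deg\Omega=2\lfloor d/2\rfloor$.

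The even polynomial $f(t)+f(-t)-1$ has degree at most $\deg\Omega$. By the interpolation conditions it is divisible by $\Omega$ and equals one at $0$. So it equals $\Omega$, that is,
\[
(f-H)(t)+(f-H)(-t)=\Omega(t),\qquad t\ne0.
\]
In the Gauss case, $t=1$ gives (\ref{exact}) and $\Omega(1)\asymp d^{2\alpha-1}=d^{n-2}$.

In the Lobatto case, $|tR_j^{\alpha+1}(t)|$ attains its maximum over $[-1,1]$ at $t=1$ \cite[Section 7.32]{szego}. By Markov's inequality it is at least half of that maximum at $t_0=1-\frac12(2j+1)^{-2}$. Hence $\Omega(t_0)\ge cd^{-2}d^{2\alpha+1}=cd^{n-2}$.

In both cases the maximum of $u_d$ on a level set of $\tau$ is at least its average there.
\end{proof}

For instance, the last term of (\ref{exact}) equals $1$ for $n=2$, and it is asymptotic to $\pi d/16$ for $n=3$. The next theorem gives blow-up at an interior point, and also in the plane.

\begin{theorem}\label{focus}
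In each of the following cases there is a set of integers $j$, containing one of any three consecutive large integers, along which every optimal majorant has the stated growth.
\begin{itemize}
\item[(a)] Let $X=B_n$, $n\ge2$, and let $K$ be the ball $\{|x|\le1/2\}$ or the shell $\{1/2\le|x|\le1\}$. Then $(p_d-I_K)(0)\asymp d^{n-3}$ for $d=4j$.
\item[(b)] Let $X$ be the simplex in (C), and let $K$ be either of the two closed parts into which the hyperplane $\sum_ix_i=1/4$ cuts it. Then $(p_d-I_K)(0)\asymp d^{2n-3}$ for $d=2j$.
\end{itemize}
\end{theorem}
\begin{proof}
These are cases (B) and (C) with $a=1/2$ and $m=2j$. We must show that $f(1)-H(1)\asymp j^{2\alpha-1}$. The orthonormal Jacobi polynomials satisfy \cite[Chapters 4 and 8]{szego}
\[
P_j(a)=A\cos(j\pi/3+\gamma)+o(1),\qquad P_j(1)\asymp j^{\alpha+1/2},\qquad\frac{P_{j+1}(\pm1)}{P_j(\pm1)}\to\pm1,
\]
with constants $A>0$ and $\gamma$. Thus
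\[
P_j(a)^2-P_{j+1}(a)^2=A^2\sin(\pi/3)\,\sin\big((2j+1)\pi/3+2\gamma\big)+o(1).
\]
The last sine is at least $1/2$ for one of any three consecutive integers, and we keep only such large $j$. Then $|P_j(a)|\asymp1$, and $\rho=P_{j+1}(a)/P_j(a)$ satisfies $|\rho|\le1-c$.

Let $\mathcal K_j(t)=\sum_{i\le j}P_i(t)P_i(a)$ and $\ell=\mathcal K_j/\mathcal K_j(a)$. We have $\mathcal K_j(a)\asymp j$, and the Christoffel--Darboux formula gives
\[
(t-a)\,\ell(t)=c_j\,\frac{P_j(a)}{\mathcal K_j(a)}\,\big(P_{j+1}(t)-\rho P_j(t)\big),\qquad c_j\to\tfrac12.
\]
In particular $\ell(1)^2\asymp j^{2\alpha-1}$. The number $\rho$ lies strictly between the values of $P_{j+1}/P_j$ at $-1$ and at $1$. By interlacing, all $j+1$ zeros of $P_{j+1}-\rho P_j$ are therefore simple and lie in $(-1,1)$. This polynomial is orthogonal to $\R[t]_{j-1}$, so its zeros are the nodes of a positive quadrature formula that is exact in degree $2j$. Hence $\Omega=\ell^2$, and $f$ interpolates $H$ at the zeros of $(t-a)\ell^2$.

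Let $\Theta(z)=1/\big((z-a)\ell(z)^2(z-1)\big)$. Since $f\Theta=O(z^{-2})$ at infinity, its residues sum to zero. At each node $t_i$, the residue of $f\Theta$ is $H(t_i)$ times that of $\Theta$. So $(f(1)-H(1))/((1-a)\ell(1)^2)$ is minus the sum of the residues of $\Theta$ on the interval where $H=1$. We write that sum as a principal value integral along $\mathrm{Re}\,z=a$ plus half the residue at $a$. The result is
\begin{equation}\label{hermite}
f(1)-H(1)=\ell(1)^2\Big(\frac12\mp\frac1\pi\int_0^\infty\mathrm{Im}\,\varphi_j(y)\,\frac{dy}y\Big),
\end{equation}
where the upper sign belongs to the interval $[a,1]$, and
\[
\varphi_j(y)=\frac{1-a}{(1-a-iy/j)\,\ell(a+iy/j)^2}.
\]

The sine kernel limit for Jacobi weights \cite{lubinsky} states that $\ell(a+z/j)\to\sin(\kappa z)/(\kappa z)$ for real $z$, with $\kappa=(1-a^2)^{-1/2}$. The polynomials $\ell$ are uniformly bounded on a real neighborhood of $a$, because the $P_i$ are. By the Bernstein--Walsh inequality and Vitali's theorem, the convergence is locally uniform in $\mathbb C$. In particular $\ell$ has a zero within $C/j$ of $a$. All its zeros are real, so $|\ell(a+iy/j)|^2\ge1+cy^2$ for real $y$.

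Thus $|\varphi_j(y)|\le1/(1+cy^2)$ and $\varphi_j(0)=1$. Moreover $\varphi_j$ converges to a real-valued function, in $C^1$ on bounded intervals. By dominated convergence the integral in (\ref{hermite}) tends to zero, and $f(1)-H(1)\sim\ell(1)^2/2$.
\end{proof}

\begin{corollary}
Conjecture \ref{conj} is false in every dimension $n\ge2$. It is false when $X$ is a ball of dimension $n\ge3$, and for two concentric balls of dimension $n\ge4$. The exponents in (\ref{m1}), (\ref{m2}) and (\ref{m3}) are optimal for every $n\ge2$.
\end{corollary}
\begin{proof}
Apply Theorems \ref{half} and \ref{focus}, and note that the examples in the ball satisfy Assumption \ref{reg}. The normalization $0\in\mathrm{int}\,K$ of \cite{kh} holds for the concentric balls. In the other cases it is obtained by translating and shrinking both sets, which does not change the values of the optimal majorants.
\end{proof}

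The same growth occurs in the semidefinite programs. Let $h(t)=(t-a)(1-t)$ if $H$ is the indicator function of $[a,1]$, and $h(t)=(a-t)(1+t)$ otherwise.

\begin{corollary}
In the examples above, let the sets be described so that $1-\tau^2\in Q_{2\deg\tau}(X)$ and $h\circ\tau\in Q_{2\deg\tau}(K)$. If $d$ is a multiple of $2\deg\tau$, then Theorems \ref{half} and \ref{focus} hold for every optimal solution of (\ref{sos}).
\end{corollary}
\begin{proof}
Here $m$ is even. By the Markov--Luk\'acs theorem, $f=s_0+(1-t^2)s_1$ and $f-1=s_2+hs_3$, with sums of squares $s_i$ and all terms of degree at most $m$. So $f\circ\tau$ is feasible in (\ref{sos}), and $v_d^\star=\mathrm{vol}\,K+e(d)$. Every optimal solution of (\ref{sos}) is therefore an optimal majorant.
\end{proof}

For the concentric balls, the usual constraints $1-|x|^2\ge0$ and $\frac14-|x|^2\ge0$ satisfy this hypothesis. In general it can be met by adding at most one redundant constraint to each set.

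\section{Concluding remarks}

The finite Gibbs property cannot be assumed without loss of generality in the analysis of the hierarchy. Its failure also affects set approximation. For the shell in dimension $n\ge4$, and for the trapezoid of Theorem \ref{focus}(b) in the plane, the outer approximation $\{x\in X:p_d(x)\ge1\}$ contains the origin for infinitely many $d$, although the origin is at a positive distance from $K$. These approximations converge in volume but not in the Hausdorff distance. In contrast, for a regular set in the disk, (\ref{m2}) shows that $p_d\to I_K$ at rate $O(1/d)$, uniformly on compact sets that avoid $Z$ and the unit circle.

Some cases are not settled here. Near $Z\cap\partial B_n$ we only have the bound (\ref{crude}). For singular sets, Theorem \ref{main} does not cover a neighborhood of $Z$, and we do not know whether the averaging over $d$ is necessary. We have not decided the conjecture for sets in the interior of $B_3$, or when $X$ is a box of dimension at least two. Finally, the upper bounds concern problem (\ref{maj}), as the conjecture does, and apply to the solutions of (\ref{sos}) only when $v_d^\star=\mathrm{vol}\,K+e(d)$.

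\begin{thebibliography}{99}

\bibitem{bqm} J. Bustamante, J. M. Quesada, R. Mart\'inez-Cruz. Best one-sided $L_1$ approximation to the Heaviside and sign functions. J. Approx. Theory 164:791--802, 2012.

\bibitem{cgt} L. Colzani, G. Gigante, G. Travaglini. Trigonometric approximation and a general form of the Erd\H{o}s Tur\'an inequality. Trans. Amer. Math. Soc. 363:1101--1123, 2011.

\bibitem{dhl} F. Dabbene, D. Henrion, C. Lagoa. Simple approximations of semialgebraic sets and their applications to control. Automatica 78:110--118, 2017.

\bibitem{dgt} F. Dai, D. Gorbachev, S. Tikhonov. Nikolskii inequality for lacunary spherical polynomials. arXiv:1905.00323, 2019.

\bibitem{dx} F. Dai, Y. Xu. Approximation theory and harmonic analysis on spheres and balls. Springer, 2013.

\bibitem{hl} D. Henrion, J. B. Lasserre. Volume of quasi-homogeneous sublevel sets: two linear algebra deterministic algorithms with convergence rates. arXiv:2607.29269, 2026.

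\bibitem{hls} D. Henrion, J. B. Lasserre, C. Savorgnan. Approximate volume and integration for basic semialgebraic sets. SIAM Review 51:722--743, 2009.

\bibitem{hv} J. J. Holt, J. D. Vaaler. The Beurling--Selberg extremal functions for a ball in Euclidean space. Duke Math. J. 83, 1996.

\bibitem{kr} R. R. Kallman, G.-C. Rota. On the inequality $\|f'\|^2\le4\|f\|\,\|f''\|$. In Inequalities II, Academic Press, 1970.

\bibitem{kh} M. Korda, D. Henrion. Convergence rates of moment-sum-of-squares hierarchies for volume approximation of semialgebraic sets. arXiv:1612.04146, 2016.

\bibitem{kn} M. G. Krein, A. A. Nudelman. The Markov moment problem and extremal problems. Amer. Math. Soc., 1977.

\bibitem{lubinsky} D. S. Lubinsky. A new approach to universality limits involving orthogonal polynomials. Ann. of Math. 170:915--939, 2009.

\bibitem{mt} G. Mastroianni, V. Totik. Weighted polynomial inequalities with doubling and $A_\infty$ weights. Constr. Approx. 16:37--71, 2000.

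\bibitem{morawetz} C. S. Morawetz. Time decay for the nonlinear Klein--Gordon equation. Proc. Roy. Soc. London Ser. A 306:291--296, 1968.

\bibitem{pinsky} M. A. Pinsky. Pointwise Fourier inversion and related eigenfunction expansions. Comm. Pure Appl. Math. 47:653--681, 1994.

\bibitem{stl} C. Schlosser, M. Tacchi, A. Lazarev. Convergence rates for the moment-SoS hierarchy. arXiv:2402.00436, 2024.

\bibitem{szego} G. Szeg\H{o}. Orthogonal polynomials. 4th edition, Amer. Math. Soc., 1975.

\bibitem{tlh} M. Tacchi, J. B. Lasserre, D. Henrion. Stokes, Gibbs and volume computation of semi-algebraic sets. arXiv:2009.12139, 2020.

\bibitem{vaaler} J. D. Vaaler. Some extremal functions in Fourier analysis. Bull. Amer. Math. Soc. 12:183--216, 1985.

\bibitem{wongkew} R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. Pacific J. Math. 159:177--184, 1993.

\end{thebibliography}

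\end{document}
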